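\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\EE}{E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{The Speed of Geometric Opinion Polarization\\ for Arbitrary Intervention Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the geometric model of Hązła, Jin, Mossel and Ramnarayan, opinions are unit vectors in $\R^d$, and uniformly random interventions polarize them almost surely. We consider iid interventions of a fixed strength with an arbitrary distribution, and determine the worst-case time to polarization up to a polynomial. This time is at least $c\ell$ and at most $C(d\ell)^{13}$. Here $\ell$ is a connectivity parameter, which is infinite exactly when the interventions lie in the union of a nontrivial subspace and its orthogonal complement. No symmetry or smoothness is needed, so finitely many influencers are covered. For uniform interventions the time is $d^2$ up to logarithmic factors. We also show that every distribution polarizes uniformly random initial opinions in probability, and we characterize the distributions that do so almost surely.
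\end{abstract}

\section{Introduction}

Campaigns that touch on several topics at once can divide a population into two opposing camps, even if nobody intends this. Hązła, Jin, Mossel and Ramnarayan~\cite{HJMR} gave a geometric model of this effect. Their central polarization result, \cite[Theorem~3.1]{HJMR}, says that if the campaign messages are independent and uniform on the sphere, then the angle between any two opinions almost surely tends to $0$ or $\pi$.

That theorem relies on rotational symmetry, and it gives no rate. Both points matter for the interpretation of the model. Messages usually come from a limited number of influencers, each concerned with a few topics. Moreover, convergence that took time exponential in the number of topics would explain little. The classical theory of random matrix products can dispense with the symmetry, but it leaves the rate unspecified. The effective results discussed in Section~\ref{sec:related} need symmetric or smooth noise.

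We ask: (i) Which distributions of messages polarize opinions? (ii) How long does it take? (iii) What happens for the remaining distributions? We find that worst-case polarization takes polynomial time unless the messages come extremely close to splitting into two unrelated groups of topics. Even when they do split, randomly chosen opinions are polarized with high probability at any given late time.

\subsection{Model definition}

Fix a dimension $d\ge2$, a strength $\eta>0$ and a probability distribution $\mu$ on the unit sphere $S^{d-1}$. An \emph{intervention} $v\in S^{d-1}$ replaces every opinion $u\in S^{d-1}$ by the unit vector in the direction of
\[
M_vu=u+\eta\langle u,v\rangle v\;,\qquad\text{where}\qquad M_v:=I+\eta vv^T\;.
\]
The interventions $v^{(1)},v^{(2)},\ldots$ are iid samples from $\mu$. After $t$ of them, an initial opinion $u$ has become
\[
u^{(t)}=\frac{A_tu}{\|A_tu\|}\;,\qquad\text{where}\qquad A_t:=M_{v^{(t)}}\cdots M_{v^{(1)}}\;.
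\]
Let $a:=\log(1+\eta)$. Then
\begin{equation}\label{eq:norm}
\|M_vx\|^2=\|x\|^2+(e^{2a}-1)\langle x,v\rangle^2\;.
\end{equation}
The singular values of $A_t$ lie in $[1,e^{at}]$, and $\det A_t=e^{at}$.

Given initial opinions $u_1,u_2$, let $\alpha_t\in[0,\pi]$ be the angle between $u_1^{(t)}$ and $u_2^{(t)}$. The two opinions \emph{polarize} if $\sin\alpha_t\to0$. One step multiplies an angle by at most $e^a$, so this means that $\alpha_t\to0$ or $\alpha_t\to\pi$, as in~\cite{HJMR}. The \emph{polarization time} $T(\mu)$ is the least $t_0$ such that $\EE\sin\alpha_t\le1/4$ for all $t\ge t_0$ and all $u_1,u_2$. It is infinite if there is no such $t_0$.

\begin{definition}
For $\ell\ge1$, the distribution $\mu$ is \emph{$\ell$-connected} if every subspace $V$ other than $\{0\}$ and $\R^d$ satisfies
\[
\Pr_{v\sim\mu}\left[\dist(v,V\cup V^\perp)\ge e^{-\ell}\right]\ge\frac1\ell\;.
\]
We write $\ell(\mu)\in[1,\infty]$ for the infimum of such $\ell$.
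\end{definition}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\eta$ and may change from line to line. We write $P_V$ for the orthogonal projection onto $V$, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix, and $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values.

\subsection{Example}\label{sec:example}

Take a connected graph on the $d$ topics. Let $\mu$ be uniform on the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, where $i$ runs over the vertices and $ij$ over the edges. Thus every influencer promotes one topic or two related topics.

This distribution is $d^2$-connected. Indeed, it has at most $d^2$ atoms. Suppose that all of them are within $\delta=e^{-d^2}$ of $V\cup V^\perp$. Atoms close to different parts have correlation at most $2\delta$. Since the graph is connected, all atoms are close to the same part, say $V$. Then all coordinates of a unit vector in $V^\perp$ have absolute value at most $\delta<1/\sqrt d$, which is impossible. By our results, the polarization time is therefore polynomial in $d$ on every connected graph.

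Similarly, two equally likely influencers in $\R^2$ with correlation $0<\eps\le1/2$ have $\ell(\mu)=\Theta(\log(1/\eps))$. Their polarization time is only polylogarithmic in $1/\eps$.

\subsection{Outline of our results}

In the \textbf{connected scenario} of Section~\ref{sec:connected}, we assume that $\mu$ is $\ell$-connected and allow arbitrary initial opinions. Our main result, Theorem~\ref{thm:main}, states that $\EE\sin\alpha_t\le\Lambda e^{-t/\Lambda}$ with $\Lambda$ polynomial in $d$ and $\ell$. Together with a simple converse, it gives
\[
c\,\ell(\mu)\le T(\mu)\le C\,\big(d\,\ell(\mu)\big)^{13}\;.
\]
We have not optimized the exponent. For distributions with a bounded density we obtain a bound of $d^2$ times logarithmic factors. This is sharp up to those factors for the uniform interventions of~\cite{HJMR}.

In the \textbf{general scenario} of Section~\ref{sec:general}, we allow any $\mu$ and take the initial opinions to be independent and uniform. For fixed $\eps>0$ we show that $\Pr[\sin\alpha_t>\eps]=O(t^{-1/2})$, with a constant depending on $\mu$. This order is optimal in general. A slower polynomial bound holds uniformly over all $\mu$ whose second moment matrix is bounded below. Finally, almost sure polarization holds if and only if one of the orthogonal components of $\mu$ has a strictly larger growth rate than the others.

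\section{Related works}\label{sec:related}

Besides uniform interventions, \cite{HJMR} treats two influencers with correlation above $1/\sqrt{2+\eta}$, and reports experiments suggesting that any nonzero correlation suffices. Gaitonde, Kleinberg and Tardos~\cite{GKT21} proved almost sure polarization for two other update rules, for distributions comparable to the uniform one. For the original rule, they showed that equally likely orthonormal interventions give polarization in probability but not almost surely. They also raised the question of quantitative bounds. Later works concern pairwise opinion exchange~\cite{ABH24,ABH25} and an isotropic model in continuous time~\cite{ES26}.

Since $A_t$ is a product of iid matrices, polarization is a matter of the gap between its top two Lyapunov exponents. For a fixed strongly irreducible and proximal law, the theory of Furstenberg, Guivarc'h, Raugi and Le Page gives exponential contraction of directions at an unspecified rate~\cite{Fur63,GR85,BL85}. The qualitative consequences of Theorem~\ref{thm:main} are within reach of that theory, which could also supply the contraction used in Theorem~\ref{thm:strong}. Our main contribution is the dependence on $d$ and $\mu$.

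For rotation invariant laws, the exponents were computed by Newman~\cite{New86}. Effective gaps were obtained by Bednarski, DeWitt and Quas~\cite{BDQ25} for absolutely continuous matrix noise. Drogin~\cite{Dro26} obtained gaps with explicit dependence on the dimension when a convolution power of the law has a smooth density, and points out that his criterion cannot apply to finitely supported laws. Theorem~\ref{thm:main} covers such laws, although only for the top gap and for matrices of the form $M_v$. We know of no earlier bound polynomial in $d$ for this class.

Two ideas in our proof come from this literature. Bounding a gap by the entropy produced on two-dimensional subspaces goes back to Furstenberg and Ledrappier~\cite{Fur63,Led84} and is developed in~\cite{Les21,BDQ25,Dro26}. We add a lower bound on this entropy that uses the rank one structure in place of smoothness. Contraction of a truncated energy is the method of Gorodetski, Kleptsyn and Monakov~\cite{GKM22}. We replace their compactness argument by an explicit weight, and then pass from balls to neighborhoods of hyperplanes at a polynomial cost.

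The update rule also coincides with Oja's algorithm~\cite{Oja82} with a constant step size. Analyses such as~\cite{JJK16,AL17} tune the step size in order to approach the leading eigenvectors of $\EE vv^T$. In our setting $\eta$ is fixed, and $\EE vv^T$ may be a multiple of the identity.

\section{Connected scenario: polarization in polynomial time}\label{sec:connected}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\eta>0$, and let $\mu$ be $\ell$-connected. Then, for all initial opinions $u_1,u_2$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\EE\sin\alpha_t\le\Lambda e^{-t/\Lambda}\;,
\end{equation}
where $\Lambda=Cd^{11}\ell^{12}\log^4(d\ell)$.

Suppose instead that $\mu$ is a mixture $p\mu'+(1-p)\mu''$, where $0<p\le1$ and $\mu'$ has density at most $\Gamma$ with respect to the uniform distribution. Then~\eqref{eq:main} holds with $\Lambda=Cd^2K^3\log(dK)$, where $K=1/p+\log(d\Gamma)$.
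\end{theorem}

The following corollary is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:time}
Every $\mu$ satisfies $c\,\ell(\mu)\le T(\mu)\le C(d\,\ell(\mu))^{13}$, and the uniform distribution satisfies $cd^2\le T(\mu)\le Cd^2\log^5d$. Furthermore, the following are equivalent:
\begin{enumerate}
\item Every pair of initial opinions polarizes almost surely.
\item There is no subspace $V\ne\{0\},\R^d$ with $\mu(V\cup V^\perp)=1$.
\item $\ell(\mu)<\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $n$ agents, \eqref{eq:main} and the union bound show that at any time $t\ge\Lambda\log(\Lambda n^2/(\eps\delta))$, all pairwise angles have sine at most $\eps$ with probability at least $1-\delta$.
\end{remark}

\begin{remark}
Every invertible $A$ satisfies $\sigma_2(A)/\sigma_1(A)\le\sum_{i<j}\sin\angle(Ae_i,Ae_j)$. Hence the top two Lyapunov exponents of $A_t$ differ by at least $1/\Lambda$.
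\end{remark}

\subsection{Notation and main ingredients}

It is convenient to stop the process at a memoryless time. For $N\ge1$, let $\tau$ be independent of the interventions and geometric with mean $N$:
\[
\Pr[\tau=t]=\frac1{N+1}\left(\frac N{N+1}\right)^t\;,\qquad t=0,1,\ldots
\]
Let $R:=A_\tau$. For $K\ge1$, we call $\mu$ \emph{$K$-regular} if, for every $N\ge1$ and every unit vector $x$,
\begin{equation}\label{eq:regular}
\EE\left[\left(\frac{\|R\|}{\|Rx\|}\right)^{1/K}\right]\le2\;.
\end{equation}
In words, no fixed vector is likely to be stretched much less than the maximum possible amount.

We need two claims. The first establishes regularity.

\begin{claim}\label{cl:regular}
An $\ell$-connected distribution is $K$-regular with $K=Cd^3\ell^4\log(d\ell)$. A mixture as in Theorem~\ref{thm:main} is $K$-regular with $K=C(1/p+\log(d\Gamma))$.
\end{claim}

The second shows that regularity forces every plane to be distorted. Given a two-dimensional subspace $W$, let
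\[
Z_t:=\log\frac{\sigma_1(A_t|_W)}{\sigma_2(A_t|_W)}\;.
\]

\begin{claim}\label{cl:entropy}
If $\mu$ is $K$-regular and $N\ge\max(1,4dK/a)$, then for every $W$,
\[
\Pr[Z_\tau\le6K]\le\frac{Cd^2K^3\log(dK)}N\;.
\]
\end{claim}

\begin{proof}[Claims~\ref{cl:regular} and~\ref{cl:entropy} imply Theorem~\ref{thm:main}]
By Claim~\ref{cl:regular}, it is enough to prove~\eqref{eq:main} for a $K$-regular $\mu$ with $\Lambda=Cd^2K^3\log(dK)$. Using Claim~\ref{cl:entropy}, choose $N=Cd^2K^3\log(dK)$ such that $\Pr[Z_\tau\le6K]\le1/256$ for every $W$. Then $\EE e^{-Z_\tau/K}\le1/256+e^{-6}\le1/128$. Also,
\[
\EE e^{\tau/(4N)}=\frac1{1-N(e^{1/(4N)}-1)}\le2\;.
\]

We may assume $\sin\alpha_0>0$. Let $W$ be the span of $u_1$ and $u_2$. Comparing areas gives
\[
\frac{\sin\alpha_\tau}{\sin\alpha_0}=\frac{\sigma_1(R|_W)\,\sigma_2(R|_W)}{\|Ru_1\|\,\|Ru_2\|}
\le e^{-Z_\tau}\,\frac{\|R\|}{\|Ru_1\|}\,\frac{\|R\|}{\|Ru_2\|}\;.
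\]
Let $s:=1/(4K)$. By~\eqref{eq:regular} and Hölder's inequality with four equal exponents,
\[
\EE\left[\left(\frac{\sin\alpha_\tau}{\sin\alpha_0}\right)^se^{\tau/(16N)}\right]\le\left(\frac1{128}\cdot2\cdot2\cdot2\right)^{1/4}=\frac12\;.
\]
This holds for all non-parallel pairs of initial opinions, so it can be iterated. If $\tau_j$ is a sum of $j$ independent copies of $\tau$, we get
\[
\EE\left[(\sin\alpha_{\tau_j})^se^{\tau_j/(16N)}\right]\le2^{-j}\;.
\]
Since $\sum_{j\ge0}\EE z^{\tau_j}=1+1/(N(1-z))$, we have $\sum_{j\ge0}\Pr[\tau_j=t]\ge1/N$ for every $t$. The times $\tau_j$ are independent of the interventions. Summing over $j$ therefore yields
\[
\EE\sin\alpha_t\le\EE(\sin\alpha_t)^s\le2Ne^{-t/(16N)}\;,
\]
and we take $\Lambda=16N$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:regular}}

We prove that, for $K_0\ge1$ of the order stated in the claim,
\begin{equation}\label{eq:tail}
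\Pr\left[|\langle x,w\rangle|\le e^{-K_0(1+y)}\right]\le Ce^{-y}
\qquad\text{for all unit $x$ and all $y\ge0$}\;,
\end{equation}
where $w:=Rg/\|Rg\|$ and $g$ is an independent standard Gaussian vector.

To see that this suffices, note that the factors of $R$ are iid and symmetric, so $R^T$ has the same law as $R$. Hence $\langle x,w\rangle$ has the law of $\langle Rx,g\rangle/\|R^Tg\|$. Given $R$, with probability at least $1/2$ both $|\langle Rx,g\rangle|\le2\|Rx\|$ and $\|R^Tg\|\ge\|R\|/4$ hold. Thus~\eqref{eq:tail} implies
\[
\Pr\left[\|R\|/\|Rx\|\ge8e^{K_0(1+y)}\right]\le Ce^{-y}\;,
\]
which gives~\eqref{eq:regular} with $K=CK_0$.

For mixtures, \eqref{eq:tail} is a short computation, given in Appendix~\ref{app:smooth}. Here we treat $\ell$-connected distributions. In both cases we use the standard bound
\begin{equation}\label{eq:slab}
\Pr[|\langle x,z\rangle|\le r]\le\sqrt d\,r\qquad\text{for unit $x$ and uniform $z\in S^{d-1}$}\;.
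\end{equation}

Replacing $\ell$ by $\max(\ell,a)$ affects only the constants, so assume $\ell\ge a$. Set
\[
\theta:=\frac{a^2}{256\,\ell^4}\;,\qquad\qquad q_n:=\frac{e^{-\theta n/2}}\theta\;.
\]
A \emph{lazy step} is a random matrix equal to $I$ with probability $1/2$, and otherwise to $M_v$ with $v\sim\mu$. Let $B_n$ be a product of $n$ independent lazy steps. For subspaces of equal dimension, let
\[
D(V,V'):=\|P_V-P_{V'}\|_F=\sqrt2\,\|P_{V'^\perp}P_V\|_F\;.
\]
For invertible $M$ we have $P_{(MV')^\perp}P_{MV}=P_{(MV')^\perp}M\,(P_{V'^\perp}P_V)\,M^{-1}P_{MV}$. Consequently, $M_v$ and $M_v^{-1}$ change $D$ by a factor of at most $e^a$.

First we show that a subspace moved by the process does not concentrate anywhere.

\begin{lemma}\label{lem:energy}
For all subspaces $V_0,U$ of the same dimension $0<k<d$ and all $n\ge0$,
\[
\Pr\left[D(B_n^{-1}V_0,U)\le e^{-an}\right]\le q_n\;.
\]
\end{lemma}

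\begin{proof}
For $v\in S^{d-1}$, let $f_v(V)$ be $\log\tan\angle(v,V)$ truncated to $[-2\ell,2\ell]$.

If $v\in V\cup V^\perp$, then $M_v^{-1}V=V$. Otherwise, $V$ is the orthogonal sum of $V\cap v^\perp$ and the line through $P_Vv$. The matrix $M_v^{-1}$ fixes the first summand and keeps the two summands orthogonal. It therefore multiplies $\tan\angle(v,V)$ by $e^a$. If $\dist(v,V\cup V^\perp)\ge e^{-\ell}$, then $|f_v(V)|\le\ell$, and $f_v$ increases by exactly $a$. In all other cases it does not decrease. So, for every $V$,
\begin{equation}\label{eq:drift}
\EE_v\left[f_v(M_v^{-1}V)-f_v(V)\right]\ge a/\ell\;.
\end{equation}
The angle $\angle(v,V)$ is $(\pi/2)$-Lipschitz with respect to $D$, and the derivative of $\log\tan$ is at most $2e^{2\ell}$ on the untruncated range. With $s:=\theta/a\le1$, this gives
\begin{equation}\label{eq:holder}
|f_v(V)-f_v(V')|\le4\ell\min\big(1,e^{2\ell}D(V,V')\big)\le4\ell e^{2\ell s}D(V,V')^s\;.
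\end{equation}

Let $\rho:=e^{-an}$. For finite measures $m,m'$ on the $k$-dimensional subspaces, define
\[
h(V,V'):=\big(D(V,V')^2+\rho^2\big)^{-s/2}\;,\qquad
\cE(m,m'):=\iint h\,dm\,dm'\;,\qquad\cE(m):=\cE(m,m)\;.
\]
The distance $D$ is Euclidean and $h$ is a positive mixture of Gaussian kernels, so $\cE$ is positive semidefinite. Moreover, $h(M_v^{-1}V,M_v^{-1}V')\le e^\theta h(V,V')$.

Let $m$ be a probability measure and $m_v$ its image under $M_v^{-1}$. Put $b:=a/(32\ell^3)$. By~\eqref{eq:holder} and $1-e^y\le|y|$,
\[
\cE(m,m_v)-\cE\big(e^{bf_v}m,\,e^{-bf_v}m_v\big)\le4b\ell e^{2\ell s}\le1\;.
\]
We now use $2\cE(m_1,m_2)\le\cE(m_1)+\cE(m_2)$, and then $2\psi(V)\psi(V')\le\psi(V)^2+\psi(V')^2$ for each of the weights $\psi=e^{\pm bf_v}$. The result is
\[
\cE(m,m_v)\le1+e^\theta\iint h(V,V')\,\frac{e^{2bf_v(V)}+e^{-2bf_v(M_v^{-1}V)}}2\,dm(V)\,dm(V')\;.
\]
We have $|2bf_v|\le4b\ell\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. By~\eqref{eq:drift}, the mean of the fraction over $v$ is at most $1-ab/\ell+16b^2\ell^2=1-4\theta$. Hence
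\[
\EE_v\cE(m,m_v)\le1+e^\theta(1-4\theta)\cE(m)\;.
\]

The inverse of a lazy step takes $m$ to $m^+:=\EE_v(m+m_v)/2$. By convexity of $\cE$ and the bound $\cE(m_v)\le e^\theta\cE(m)$,
\[
\cE(m^+)\le\frac{\cE(m)+\EE_v\cE(m_v)+2\EE_v\cE(m,m_v)}4
\le e^\theta(1-2\theta)\cE(m)+\frac12\le e^{-\theta}\cE(m)+\frac12\;.
\]
The point mass at $V_0$ has energy $\rho^{-s}=e^{\theta n}$. After $n$ iterations, the law of $B_n^{-1}V_0$ has energy at most $2/\theta$. On a ball of radius $\rho$ we have $h\ge e^{\theta n}/\sqrt5$. The squared probability of such a ball is therefore at most $2\sqrt5\,e^{-\theta n}/\theta\le q_n^2$.
\end{proof}

Next we bound the probability of being close to a subspace, by induction on its dimension.

\begin{lemma}\label{lem:hyperplane}
For every unit vector $x$ and every $n\ge0$,
\[
\Pr\left[|\langle x,w\rangle|\le(2d)^{-d}e^{-2adn}\right]\le d^d\,q_n^{1/d}\;.
\]
\end{lemma}

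\begin{proof}
We may assume $q_n\le1$. Let $\rho:=e^{-an}$ and, for $0\le k<d$,
\[
r_k:=\frac12\left(\frac{\rho^2}{2d}\right)^k\;,\qquad\qquad
\beta_k:=\sup_{\dim V\le k}\Pr[\dist(w,V)\le r_k]\;.
\]
Clearly $\beta_0=0$. We will show that $\beta_k\le k\beta_{k-1}+q_n^{1/d}$. This gives $\beta_{d-1}\le d!\,q_n^{1/d}$, and the lemma follows by taking $V=x^\perp$.

Fix $V$ of dimension $k\ge1$. Put $\delta:=r_k/\rho$ and $F(U):=\Pr[\dist(w,U)\le\delta]$. If $B$ is a product of at most $n$ lazy steps and $z$ is a unit vector, then
\[
\dist\left(\frac{Bz}{\|Bz\|},V\right)\le r_k\quad\implies\quad\dist(z,B^{-1}V)\le\delta\;.
\]
The matrix $R$ has the law of a product of $\tau'$ lazy steps, where $\tau'$ is geometric with mean $2N$. Given $\tau'<n$, we apply the implication with $z=g/\|g\|$ and use~\eqref{eq:slab}. Given $\tau'\ge n$, the product is $B_n$ times an independent copy of $R$. Therefore,
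\begin{equation}\label{eq:split}
\Pr[\dist(w,V)\le r_k]\le\max\left(\sqrt d\,\delta,\ \EE F(B_n^{-1}V)\right)\;.
\end{equation}
The first term is at most $\rho\le q_n\le q_n^{1/d}$.

For the second term, take independent copies $w_1,\ldots,w_k$ of $w$, independent of $B_n$. Say that they \emph{determine} a $k$-dimensional subspace $U$ if every $w_i$ is within $\delta$ of $U$ and at distance more than $r_{k-1}$ from the span of the others. By the union bound, the probability of this is at least $F(U)^k-kF(U)^{k-1}\beta_{k-1}$. In particular, it is at least $(F(U)-k\beta_{k-1})_+^k$.

Suppose that they determine $U$. Let $X$ be the matrix with columns $w_i$, let $X^+$ be its pseudoinverse, and let $U'$ be its column span. The norm of the $i$-th row of $X^+$ is the inverse of the distance from $w_i$ to the span of the other columns. Since $P_{U'}=XX^+$,
\[
D(U,U')=\sqrt2\,\|P_{U^\perp}XX^+\|_F\le\sqrt2\,k\delta/r_{k-1}\le\rho\;.
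\]
Now take $U=B_n^{-1}V$ and apply Lemma~\ref{lem:energy} conditionally on $w_1,\ldots,w_k$. We obtain
\[
\EE\big(F(B_n^{-1}V)-k\beta_{k-1}\big)_+^k\le q_n\;.
\]
By Jensen's inequality, the second term in~\eqref{eq:split} is at most $k\beta_{k-1}+q_n^{1/k}\le k\beta_{k-1}+q_n^{1/d}$.
\end{proof}

Finally, apply Lemma~\ref{lem:hyperplane} with
\[
n=\left\lceil\frac2\theta\left(d^2\log d+\log\frac1\theta+dy\right)\right\rceil\;.
\]
Then $d^dq_n^{1/d}\le e^{-y}$ and $d\log(2d)+2adn\le Cd^3\ell^4\log(d\ell)(1+y)$. This proves~\eqref{eq:tail}.\hfill\qedsymbol

\subsection{Proof of Claim~\ref{cl:entropy}}

We record the final shape of the plane $W$ with finite precision. We then show that, as long as the plane is not yet distorted, every intervention carries a definite amount of information about this record. The reason is that an intervention fixes some vector of the current plane, whereas an average intervention adds at least a constant times $1/d$ to the expected final log-length of every vector. Since the record has bounded entropy, there can be only a few such steps.

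\paragraph{The value of one more intervention}
For $x\ne0$, let $L(x):=\EE\log\|Rx\|$ and $L^+(x):=\EE_vL(M_vx)$. Let $x$ be a unit vector. Conditioning on whether $\tau=0$ gives $L(x)=\frac N{N+1}L^+(x)$. Since $\|R\|\ge(\det R)^{1/d}=e^{a\tau/d}$, regularity and Jensen's inequality give $L(x)\ge aN/d-K$. Hence, for every unit $x$,
\begin{equation}\label{eq:gain}
L^+(x)-L(x)=\frac{L(x)}N\ge\frac ad-\frac KN\ge\frac{3a}{4d}\;.
\end{equation}

\paragraph{The record}
Set
\[
\eps:=\left(\frac{\min(a,1)}{16dK}\right)^K\;,\qquad\qquad\delta:=\eps\,e^{-6K-a}\;.
\]
Consider the quadratic form $Q(x):=\|Rx\|^2/\|R|_W\|^2$ on $W$. In a fixed orthonormal basis, round the entries of $Q+\delta^2I/2$ to the nearest multiples of $\delta^2/2$. The resulting form $\Theta$ satisfies
\[
Q(x)\le\Theta(x)\le Q(x)+\delta^2\|x\|^2
\]
and takes at most $(3/\delta)^6$ values. Its Shannon entropy is therefore $H(\Theta)\le CK\log(dK)$.

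Let $I_t$ be the mutual information between $\Theta$ and $v^{(t)}$, conditioned on $\tau\ge t$ and on given values of $v^{(1)},\ldots,v^{(t-1)}$. It is a function of those values. We will prove that
\begin{equation}\label{eq:info}
Z_{t-1}\le6K\quad\implies\quad I_t\ge\frac c{d^2K^2}\;.
\end{equation}
This implies the claim. Indeed, let $\xi_t:=v^{(t)}$ if $t\le\tau$, and let $\xi_t$ be a dummy symbol otherwise. The event $\tau\ge t$ is determined by $\xi_t$, so the chain rule gives
\begin{align*}
H(\Theta)&\ge\sum_{t\ge1}I(\Theta;\xi_t\mid\xi_1,\ldots,\xi_{t-1})\ge\sum_{t\ge1}\Pr[\tau\ge t]\,\EE I_t\\
&\ge\frac c{d^2K^2}\sum_{t\ge1}\Pr[\tau\ge t]\Pr[Z_{t-1}\le6K]=\frac{cN}{d^2K^2}\Pr[Z_\tau\le6K]\;.
\end{align*}
The last step uses $\Pr[\tau\ge t]=N\Pr[\tau=t-1]$.

\paragraph{Proof of~\eqref{eq:info}}
Condition as in the definition of $I_t$, and assume $Z_{t-1}\le6K$. Then $R=R'M_vA$, where $A=A_{t-1}$ is fixed, $v=v^{(t)}$ has law $\mu$, and $R'$ is independent of $v$ with the unconditional law of $R$. For a unit vector $x\in AW$, define
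\[
G(x):=\frac12\log\Theta(A^{-1}x)+\log\|R|_W\|\;.
\]
Since $\|A^{-1}x\|\,\|R|_W\|\le e^{Z_{t-1}+a}\|R'\|$, the choice of $\delta$ gives
\[
\|R'M_vx\|\le e^{G(x)}\le\|R'M_vx\|+\eps\|R'\|\;.
\]
Recall that $1\le\|M_vx\|\le e^a$, and note that $\log(1+r)\le Kr^{1/K}$ for $r\ge0$. By regularity, for every value of $v$,
\begin{align}
0\le\EE[G(x)\mid v]-L(M_vx)&\le2K\eps^{1/K}\le\frac a{8d}\;,\label{eq:mean}\\
\EE\left[\big(G(x)-\log\|R'\|\big)^2\,\middle|\,v\right]&\le CK^2\;.\label{eq:second}
\end{align}

Fix a unit vector $x\in AW$ and a possible value $z$ of the intervention $v$. As $AW$ is two-dimensional, it contains a unit vector $y$ orthogonal to $z$, and then $M_zy=y$. Let
\[
\varphi:=G(x)-G(y)=\frac12\log\frac{\Theta(A^{-1}x)}{\Theta(A^{-1}y)}\;.
\]
This is a function of $\Theta$ alone. By~\eqref{eq:mean}, and then by~\eqref{eq:gain} applied to $y$,
\begin{align}
\EE[\varphi\mid v=z]-\EE\varphi&\ge\big(L(M_zx)-L(y)\big)-\big(L^+(x)-L^+(y)\big)-\frac a{4d}\nonumber\\
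&\ge L(M_zx)-L^+(x)+\frac a{2d}\;.\label{eq:difference}
\end{align}

Let $\nu$ be the law of $\Theta$ under our conditioning, and $\nu_z$ its law given in addition $v=z$. By~\eqref{eq:second}, $\varphi$ has $L^2$ norm at most $CK$ under both laws. The Cauchy--Schwarz inequality and the standard bound $\sum(\sqrt{\nu_z}-\sqrt\nu)^2\le\KL(\nu_z\|\nu)$ give
\[
\EE[\varphi\mid v=z]-\EE\varphi=\sum\varphi\,(\sqrt{\nu_z}+\sqrt\nu)(\sqrt{\nu_z}-\sqrt\nu)\le CK\sqrt{\KL(\nu_z\|\nu)}\;.
\]
Combine this with~\eqref{eq:difference} and average over $z\sim\mu$. The term $L(M_zx)-L^+(x)$ has mean zero, and $\KL(\nu_z\|\nu)$ has mean $I_t$. Hence $a/(2d)\le CK\sqrt{I_t}$, which is~\eqref{eq:info}.\hfill\qedsymbol

\section{General scenario: random opinions always polarize in probability}\label{sec:general}

We now drop the connectivity assumption. By Corollary~\ref{cor:time}, some pairs of opinions may then fail to polarize, so we consider random pairs. In this section, constants may also depend on $d$ and on the parameter $\kappa$ below.

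\begin{theorem}\label{thm:weak}
Let $u_1,u_2$ be independent and uniform on $S^{d-1}$, and let $0<\eps<1$ and $t\ge1$.
\begin{enumerate}
\item For every $\mu$, there is $C_\mu$ depending only on $\mu$, $d$ and $\eta$ such that
\[
\Pr[\sin\alpha_t>\eps]\le C_\mu\log(2/\eps)\,t^{-1/2}\;.
\]
\item If $\EE vv^T\succeq\kappa I$ with $\kappa>0$, then there is $C$ depending only on $d$, $\eta$ and $\kappa$ such that
\[
\Pr[\sin\alpha_t>\eps]\le C\log(2/\eps)\,t^{-1/60^d}\;.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The order $t^{-1/2}$ cannot be improved in general. If $\mu$ is uniform on $\{e_1,e_2\}\subseteq\R^2$ and $t$ is even, then with probability at least $c/\sqrt t$ the matrix $A_t$ is scalar and all opinions are back where they started.
\end{remark}

To describe almost sure behavior, join two vectors in the support of $\mu$ by an edge if they are not orthogonal. The spans $V_1,\ldots,V_k$ of the connected components of this graph are mutually orthogonal. We call them the \emph{components} of $\mu$.

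\begin{theorem}\label{thm:strong}
For every $\mu$, there are growth rates $\lambda_1,\ldots,\lambda_k>0$ such that $\frac1t\log\|A_tx\|\to\lambda_j$ almost surely for each nonzero $x\in V_j$.
\begin{enumerate}
\item Suppose that the largest rate is attained by exactly one component. Then any two opinions with nonzero projections onto it almost surely polarize, exponentially fast.
\item Otherwise, two independent uniform opinions almost surely do not polarize.
\end{enumerate}
\end{theorem}

\begin{remark}
Two non-orthogonal influencers form a single component. Hence \cite[Theorem~6.2]{HJMR} holds for every nonzero correlation, as suggested there. For orthonormal interventions, $\lambda_j=a\,\mu(V_j)$. Equal probabilities give the example of~\cite{GKT21}.
\end{remark}

\subsection{Notation and main ingredients}

Throughout this subsection, $\mu$ is supported on a union of nonzero, mutually orthogonal subspaces $V_1,\ldots,V_k$. We write $P_j:=P_{V_j}$, and $\mu_j$ for $\mu$ conditioned on $V_j$. Every intervention preserves each $V_j$ and acts trivially on all but one of them. We make two assumptions:
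\begin{enumerate}
\item[(a)] For some $\kappa>0$, we have $\EE\langle x,v\rangle^2\ge\kappa$ for all $j$ and all unit $x\in V_j$. In particular, $\mu(V_j)\ge\kappa$.
\item[(b)] For some $\Lambda\ge1$, each $\mu_j$ satisfies~\eqref{eq:main} on $V_j$. This is automatic if $\dim V_j=1$.
\end{enumerate}
The components of any $\mu$ satisfy these assumptions. Indeed, the support of $\mu_j$ spans $V_j$ and cannot be split into two nonempty orthogonal sets, so Corollary~\ref{cor:time} and Theorem~\ref{thm:main} apply.

The number of interventions in $V_j$ up to time $t$ is binomial. Thus, for nonzero $x,x'\in V_j$,
\begin{equation}\label{eq:block}
\EE\sin\angle(A_tx,A_tx')\le\Lambda\left(1-\kappa\big(1-e^{-1/\Lambda}\big)\right)^t\le\Lambda e^{-\kappa t/(2\Lambda)}\;.
\end{equation}
Next we show that two different subspaces rarely carry comparable weight. The argument is of the Littlewood--Offord type.

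\begin{lemma}\label{lem:tie}
Let $i\ne j$, and let $X,Y$ be nonzero matrices with columns in $V_i$ and $V_j$, respectively. Then, for $S\ge0$ and $t\ge1$,
\[
\Pr\Big[\big|\log\|A_tX\|_F-\log\|A_tY\|_F\big|\le S\Big]\le\frac{C(1+S)}{\sqrt t}\;.
\]
\end{lemma}

\begin{proof}
Generate each intervention by choosing a subspace and then reading the next entry from an iid list attached to that subspace. Let $y_i(n)$ be the logarithm of the Frobenius norm of $X$ after applying the first $n$ entries of list $i$. Define $y_j(n)$ in the same way from $Y$. Both sequences are nondecreasing. By~\eqref{eq:norm}, an increment of $y_i$ equals
\[
\frac12\log\left(1+(e^{2a}-1)\zeta\right)\in[a\zeta,a]\;,
\]
where $\zeta\in[0,1]$ has conditional mean at least $\kappa$.

Condition on list $j$ and on the number $m$ of interventions in $V_i\cup V_j$ up to time $t$. The number of those in $V_i$ is binomial with parameter in $[\kappa,1-\kappa]$. It is independent of list $i$, and takes each value $n$ with probability at most $C/\sqrt{1+m}$. For that value, the difference in the statement equals $y_i(n)-y_j(m-n)$.

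This sequence in $n$ increases at least as fast as $y_i$. By optional stopping, started at its first visit to $[-S,S]$, its expected number of visits there is at most $(2S+a)/(a\kappa)$. It remains to use $\EE(1+m)^{-1/2}\le(\kappa t)^{-1/2}$.
\end{proof}

For a $d\times2$ matrix $F$ of rank two, let $Z(F):=\log(\sigma_1(F)/\sigma_2(F))$. Define
\[
\Phi_t(S):=\sup_F\Pr[Z(A_tF)\le S]\;.
\]
Conditioning on the first intervention shows that $\Phi_t(S)$ is nonincreasing in $t$. This holds for every $\mu$.

\begin{lemma}\label{lem:blocks}
If $V_1,\ldots,V_k$ span $\R^d$ and $\sqrt t\ge4\Lambda/\kappa$, then $\Phi_t(S)\le C(1+S)/\sqrt t$ for all $S\ge0$. The constant does not depend on $\Lambda$.
\end{lemma}

\begin{proof}
We may assume $S\le\sqrt t$. Let $F_j:=A_tP_jF=P_jA_tF$, and discard the indices with $P_jF=0$. By Lemma~\ref{lem:tie}, the norms $\|F_j\|_F$ pairwise differ by a factor of more than $4de^S$, except with probability $C(1+S)/\sqrt t$.

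For a matrix with two nonzero columns, $\sigma_2/\sigma_1$ is at most the sine of the angle between them. So, by~\eqref{eq:block}, we have $\sigma_2(F_j)\le e^{-S}\sigma_1(F_j)/4$ for all $j$, except with probability
\[
4d\Lambda e^{S-\kappa t/(2\Lambda)}\le d\sqrt t\,e^{-\sqrt t}\le C/\sqrt t\;.
\]
Suppose that both events hold, and let $F_j$ have the largest Frobenius norm. Then
\[
\sigma_2(A_tF)\le\sigma_2(F_j)+\sum_{i\ne j}\|F_i\|_F\le\frac{1+\sqrt2}4\,e^{-S}\sigma_1(F_j)<e^{-S}\sigma_1(A_tF)\;.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

Let $F$ be a standard Gaussian $d\times2$ matrix and $O$ an independent uniform rotation of $\R^2$. We can take $u_1,u_2$ to be the normalized columns of $FO$. Let $\phi$ be the angle from a top right singular vector of $A_tF$ to $Oe_1$. It is uniform and independent of $A_tF$. The columns of $A_tFO$ have norms at least $\sigma_1(A_tF)|\cos\phi|$ and $\sigma_1(A_tF)|\sin\phi|$. Hence $\sin\alpha_t\le e^{-Z(A_tF)}/|\sin\phi\cos\phi|$, and
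\begin{equation}\label{eq:reduction}
\Pr[\sin\alpha_t>\eps]\le\EE\,\Phi_t\left(\log\frac1\eps+\log\frac1{|\sin\phi\cos\phi|}\right)\;.
\end{equation}
The last logarithm has finite mean.

\paragraph{First statement}
If the support of $\mu$ spans $\R^d$, combine~\eqref{eq:reduction} with Lemma~\ref{lem:blocks} for the components of $\mu$. Small values of $t$ are absorbed into $C_\mu$.

Otherwise, let $U$ be the span of the support. The normalized projections of $u_1,u_2$ onto $U$ are independent and uniform, so the bound holds for them (trivially if $\dim U=1$). The sine of the angle between $u_i^{(t)}$ and its projection onto $U$ is at most $1/\|A_tP_Uu_i\|$. Each step multiplies this norm by at least $e^{a\zeta}$, with $\zeta$ as in Lemma~\ref{lem:tie}. Therefore $\EE\|A_tP_Uu_i\|^{-1/2}\le Ce^{-ct}$. We may assume $\log(1/\eps)\le\sqrt t$, and then this sine exceeds $\eps/3$ with probability at most $Ce^{\sqrt t-ct}$. The triangle inequality for sines of angles between lines completes the proof.

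\paragraph{Second statement}
The idea is to find a time scale on which $\mu$ is indistinguishable from a distribution with well connected components. We may assume that $t$ is large in terms of $d$, $\eta$ and $\kappa$.

Let $k(\ell)$ be the largest number of nonzero parts in an orthogonal decomposition $\R^d=V_1\oplus\cdots\oplus V_k$ with
\[
\Pr\left[\dist(v,V_1\cup\cdots\cup V_k)\ge e^{-\ell}\right]\le1/\ell\;.
\]
This is a nonincreasing function with values in $\{1,\ldots,d\}$. So it takes the same value at two consecutive numbers among $t^{1/60^i}$, $0\le i\le d$. Call them $\ell$ and $\ell'$, where $\ell=(\ell')^{60}$.

Take a decomposition attaining $k(\ell)$. Let $\tilde v$ be a nearest unit vector to $v$ in $\bigcup_jV_j$, and let $\tilde\mu$ be its law. Then $\|v-\tilde v\|\le2e^{-\ell}$ except with probability at most $1/\ell$. In particular, $\EE\tilde v\tilde v^T\succeq(\kappa/2)I$.

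If $\dim V_j\ge2$, then $\tilde\mu_j$ is $2\ell'$-connected on $V_j$. Otherwise we could split $V_j$ into two nonzero orthogonal parts, so that $v$ is within $2e^{-\ell}+e^{-2\ell'}<e^{-\ell'}$ of the refined union except with probability at most $1/\ell+1/(2\ell')\le1/\ell'$. That would give $k(\ell')>k(\ell)$.

By Theorem~\ref{thm:main}, $\tilde\mu$ satisfies assumption~(b) with $\Lambda\le C(\ell')^{13}$. Let $n:=\lfloor\sqrt\ell\rfloor\le t$. Since $\sqrt n$ is of order $(\ell')^{15}$, Lemma~\ref{lem:blocks} applies to $\tilde\mu$ at time $n$. Except with probability at most $n/\ell$, each of the first $n$ interventions is within $2e^{-\ell}$ of its rounded version. In that case, Lemma~\ref{lem:round} in Appendix~\ref{app:cor} shows that rounding changes $Z(A_nF)$ by at most $1$, for every $F$. Hence
\[
\Phi_t(S)\le\Phi_n(S)\le\frac n\ell+\frac{C(2+S)}{\sqrt n}\le\frac{C(1+S)}{\ell'}\le C(1+S)\,t^{-1/60^d}\;,
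\]
and we conclude by~\eqref{eq:reduction}.\hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:strong}}

Here constants may depend on $\mu$. For unit vectors $x,x'$, equation~\eqref{eq:norm} gives
\[
\big|\log\|M_vx\|-\log\|M_vx'\|\big|\le C\sin\angle(x,x')\;.
\]
Together with~\eqref{eq:block}, this has two consequences.

First, the sines in~\eqref{eq:block} are almost surely summable. So, for nonzero $x,x'\in V_j$,
\begin{equation}\label{eq:ratio}
\|A_tx'\|/\|A_tx\|\quad\text{almost surely converges to a limit in }(0,\infty)\;.
\end{equation}

Second, for unit $x\in V_j$, let $\psi_t(x):=\EE\log(\|A_{t+1}x\|/\|A_tx\|)$. The oscillation of $\psi_t$ is exponentially small in $t$, and each value of $\psi_{t+1}$ is an average of values of $\psi_t$. Hence $\psi_t$ converges uniformly and exponentially fast to a constant $\lambda_j\ge a\kappa$. The function $\chi:=\sum_{t\ge0}(\psi_t-\lambda_j)$ is bounded, and
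\[
\log\|A_tx\|-\lambda_jt+\chi(x^{(t)})
\]
is a martingale with bounded increments. This proves that the growth rates exist. It also gives, for fixed nonzero $x\in V_j$,
\begin{equation}\label{eq:moments}
\EE\log\|A_tx\|=\lambda_jt+O(1)\;,\qquad\qquad\EE\big(\log\|A_tx\|-\lambda_jt\big)^2=O(t)\;.
\end{equation}

The first statement now follows. The part of $A_tu_i$ orthogonal to all components is constant, and the parts in the slower components grow at smaller exponential rates. So both opinions approach the fastest component exponentially fast. Inside that component, \eqref{eq:block} and the Borel--Cantelli lemma apply.

For the second statement, condition on $u_1$, which almost surely has nonzero projections onto all components. For $i\ne j$ with $\lambda_i=\lambda_j$, let
\[
Y_t:=\log\|A_tP_iu_1\|-\log\|A_tP_ju_1\|\;.
\]
We claim that $\inf_tY_t=-\infty$ almost surely. By~\eqref{eq:ratio}, omitting the first $n$ interventions almost surely changes $Y_t$ by an amount bounded in $t$. Thus the event $\inf_tY_t>-\infty$ is independent of every finite set of interventions, and has probability $0$ or $1$. Suppose that it has probability $1$. Then the negative part $Y_t^-/\sqrt t$ tends to zero almost surely. By~\eqref{eq:moments} it is bounded in $L^2$, so it also tends to zero in $L^1$. Hence $\EE|Y_t|=\EE Y_t+2\EE Y_t^-=o(\sqrt t)$. This contradicts Lemma~\ref{lem:tie} with $S$ a small multiple of $\sqrt t$.

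It follows that no component carries the longest projection of $u_1^{(t)}$ for all large $t$. The norms $\|A_tP_ju_1\|$ tend to infinity, and one step multiplies each of them by a factor in $[1,e^a]$. Consider the times at which the longest projection changes. Almost surely, they yield a pair $i\ne j$ and infinitely many $t$ with
\[
\|P_iu_1^{(t)}\|\ge c\qquad\text{and}\qquad\|P_ju_1^{(t)}\|\ge c\;.
\]
If the opinions polarize, then along these times both $\|P_iu_2^{(t)}\|/\|P_iu_1^{(t)}\|$ and $\|P_ju_2^{(t)}\|/\|P_ju_1^{(t)}\|$ tend to $1$. This forces $r_i=r_j$, where
\[
r_j:=\lim_{t\to\infty}\frac{\|A_tP_ju_2\|}{\|A_tP_ju_1\|}
\]
exists and is positive by~\eqref{eq:ratio}. But given $u_1$, the interventions and the directions of $P_iu_2$ and $P_ju_2$, the ratio $r_i/r_j$ is a fixed multiple of $\|P_iu_2\|/\|P_ju_2\|$, which has a continuous distribution. So $r_i=r_j$ has probability zero for every pair $i\ne j$.\hfill\qedsymbol

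\appendix

\section{Proof of Corollary~\ref{cor:time}}\label{app:cor}

We use the following perturbation bound.

\begin{lemma}\label{lem:round}
Let $\tilde A_n$ be the product corresponding to unit vectors $\tilde v^{(1)},\ldots,\tilde v^{(n)}$ with $\|v^{(t)}-\tilde v^{(t)}\|\le2e^{-\ell}$. If $n\le c\ell$, then $\|A_nx-\tilde A_nx\|\le\|\tilde A_nx\|/10$ for every $x$.
\end{lemma}

\begin{proof}
Corresponding factors differ by at most $4\eta e^{-\ell}$ in norm. Replacing them one at a time gives $\|A_n-\tilde A_n\|\le4ne^{an-\ell}$, which is at most $1/10$ for small enough $c$. Finally, $\|x\|\le\|\tilde A_nx\|$.
\end{proof}

Both upper bounds follow from Theorem~\ref{thm:main}, since $T(\mu)\le\lceil\Lambda\log(4\Lambda)\rceil$.

For the general lower bound, suppose that $\mu$ is not $\ell$-connected, and let $V$ witness this. Let $n:=\lfloor c\ell\rfloor$, with $c\le1/10$ as in Lemma~\ref{lem:round}. With probability at least $9/10$, each of the first $n$ interventions is within $2e^{-\ell}$ of a unit vector in $V\cup V^\perp$. The rounded product $\tilde A_n$ preserves $V$ and $V^\perp$. For $u_1\in V$ and $u_2\in V^\perp$, Lemma~\ref{lem:round} then gives $\sin\alpha_n\ge9/10$. Thus $T(\mu)>n$. As $T(\mu)\ge1$ always holds, we obtain $T(\mu)\ge c\,\ell(\mu)$.

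For uniform interventions, $\alpha_t$ is a martingale~\cite[Claim~3.1]{HJMR}. Let $W$ be the span of the two current opinions. By~\eqref{eq:norm}, the singular values of $M_v|_W$ have ratio at most $1+C\|P_Wv\|^2$. Angles change by at most this factor, so $|\alpha_{t+1}-\alpha_t|\le C\|P_Wv\|^2$. Since $\EE\|P_Wv\|^4=8/(d(d+2))$, starting from $\alpha_0=\pi/2$ we get
\[
1-\EE\sin\alpha_t\le\EE(\alpha_t-\pi/2)^2\le Ct/d^2\;.
\]
Hence $T(\mu)\ge cd^2$.

It remains to prove the equivalence. The third condition implies the first by Theorem~\ref{thm:main}, because $\sum_t\EE\sin\alpha_t<\infty$. If the second fails, then opinions in $V$ and $V^\perp$ stay orthogonal, so the first fails. Finally, assume the second. The function $V\mapsto\EE\dist(v,V\cup V^\perp)$ is continuous and positive on the compact set of nontrivial subspaces, so it is at least some $2\gamma>0$. The distance is at most $1$, so it is at least $\gamma$ with probability at least $\gamma$. Therefore $\mu$ is $(1/\gamma)$-connected.\hfill\qedsymbol

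\section{Proof of Claim~\ref{cl:regular} for mixtures}\label{app:smooth}

We need to prove~\eqref{eq:tail} with $K_0=C(1/p+\log(d\Gamma))$. Let $x,z$ be unit vectors and let $v$ be uniform. Write the projection of $v$ onto a plane containing $x$ and $z$ in polar coordinates, with radius $\varrho$. Then
\[
\langle x,M_vz\rangle=\langle x,z\rangle+\frac{\eta\varrho^2}2\big(\langle x,z\rangle+\cos\phi\big)\;,
\]
where $\phi$ is a uniform angle independent of $\varrho$. The probability that $\cos\phi$ lies in an interval of length $l$ is at most $C\sqrt l$. For $0<r\le1$, we treat the event $\varrho\le r^{1/4}$ by~\eqref{eq:slab} and obtain
\begin{equation}\label{eq:smallball}
\Pr\big[|\langle x,M_vz\rangle|\le r\big]\le C\sqrt d\,r^{1/4}\;.
\end{equation}
For $v\sim\mu'$, the bound is multiplied by $\Gamma$.

In distribution, $R=M_1M_2\cdots M_\tau$, where $M_t:=M_{v^{(t)}}$. Let $J$ be the first index at which the intervention is drawn from $\mu'$. If $J\le\tau$, then
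\[
|\langle x,w\rangle|\ge e^{-aJ}\,|\langle x',M_Jz\rangle|\;,
\]
where $x'$ and $z$ are the normalizations of $M_{J-1}\cdots M_1x$ and $M_{J+1}\cdots M_\tau g$. Given $J$ and $\tau$, these vectors are independent of $M_J$. If $J>\tau$, then $|\langle x,w\rangle|\ge e^{-aJ}|\langle x',g/\|g\|\rangle|$, where $x'$ is the normalization of $R^Tx$. By~\eqref{eq:smallball} and~\eqref{eq:slab},
\[
\Pr\left[|\langle x,w\rangle|\le e^{-aJ}r\right]\le C\Gamma\sqrt d\,r^{1/4}\;.
\]
Taking $r=(\Gamma\sqrt d\,e^y)^{-4}$ and using $\Pr[J>1+y/p]\le e^{-y}$ gives~\eqref{eq:tail}.\hfill\qedsymbol

\end{document}
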